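# Monte Carlo Search in Game Trees: Finite-Confidence and Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the best move in a minimax tree whose leaves can only be sampled with noise. Beyond depth one, known optimality results require the error probability $\delta$ to tend to zero. We ask how close a single algorithm can come, at a given $\delta$, to the best algorithm for each instance, and we answer this question for every tree up to logarithmic factors. The optimal competitive ratio is $1+\kappa$, where $\kappa$ is an explicit width of the tree. At depth two, this gives the instance-wise sample complexity of maximin action identification and an algorithm attaining it. From depth three on, the ratio can be linear in the number of leaves, so instance optimality is impossible.

## 1 Introduction

A two-player game of perfect information is a tree whose internal nodes belong to a maximizing or a minimizing player. In Monte Carlo search, the learner sees only noisy samples of the leaf values. It must name the best first move, with error probability at most $\delta$, from as few samples as possible. At depth one this is best-arm identification. At depth two it is *maximin action identification* (Garivier, Kaufmann and Koolen, 2016).

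Depth one is well understood. The standard benchmark at a fixed $\delta$ is the cost of the best correct algorithm tuned to the instance, averaged over relabelings of the arms. One algorithm matches this benchmark on all instances up to logarithmic factors (Chen, Li and Qiao, 2017; Simchowitz, Jamieson and Recht, 2017). See Yao, Zhao and Zhou (2026) for recent refinements.

For deeper trees, Teraoka, Hatano and Takimoto (2014) gave an elimination algorithm. Algorithms based on confidence intervals followed, for depth two (Garivier et al., 2016) and for general trees (Kaufmann and Koolen, 2017; Huang et al., 2017). Their guarantees hold at every $\delta$, but they charge every leaf. The accompanying lower bounds can be far smaller, and this gap was left open. Tracking methods close it in the limit $\delta\to0$ (Degenne and Koolen, 2019). More recently, Nameki et al. (2026) gave an efficient asymptotically optimal method for a thresholding variant, and Li, Nguyen and Jun (2026) studied depth two under a fixed budget. These results do not determine what is achievable instance by instance at a given $\delta$.

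Our proofs use several earlier ideas. For exact queries with known prices, the worst-case deterministic competitive ratio of evaluating an AND–OR tree is the size of its largest minimal certificate (Charikar et al., 2002; Cicalese and Laber, 2011). We adopt the idea of spending evenly across a cut from that work. We separate search from verification as in Karnin (2016). Our treatment of sibling leaves builds on work on finding one arm above a threshold (Katz-Samuels and Jamieson, 2020; Li and Cheung, 2025, 2026) and on the swapping argument of Simchowitz et al. (2017). Grossman, Komargodski and Naor (2020) showed in query complexity that knowing an input up to symmetry can give a large advantage.

We determine the optimal competitive ratio for every tree and every $\delta\le1/16$, up to powers of $\log n$ and $\log\log(1/\Delta)$. Here $n$ is the number of leaves and $\Delta$ is the gap between the two best moves. The ratio is $1+\kappa$, for a width $\kappa$ computable in linear time. It is attained by an algorithm that knows only the tree and $\delta$. At depth two we have $\kappa\le1$, so this algorithm is instance optimal up to logarithms. At constant $\delta$, the ratio is of order $\sqrt n$ on complete binary trees and of order $n$ on some trees of depth three.

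## 2 Learning scenario

We are given a rooted tree with $n$ leaves. Each internal node has type max or min and has at least two children. The root has type max, and its children $1,\dots,K$ are the *moves*.

An instance is a vector $\mu\in[0,1]^n$. Sampling leaf $\ell$ returns an independent draw from $\mathcal N(\mu_\ell,1)$. Our upper bounds only use sub-Gaussian tails. Backward induction gives each move $i$ a value $v_i$. All instances are assumed to have a unique best move. When analyzing a fixed instance we number the moves so that $v_1>v_2\ge v_3\ge\cdots$, and we write $\Delta=v_1-v_2$.

An algorithm samples adaptively, stops after $\tau$ samples and outputs a move. It is *$\delta$-correct* if on every instance it stops almost surely and errs with probability at most $\delta$. We write $N_\ell$ for the number of samples of leaf $\ell$. Throughout, $\delta\le1/16$ and $L=\ln(1/\delta)$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are universal.

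A *claim* $(i,\sigma,\theta)$, with $\sigma\in\{+,-\}$, asserts that $\sigma(v_i-\theta)>0$. We attach the following notions to the subtree of move $i$.

- The *margin* of a leaf is $m_\ell=\sigma(\mu_\ell-\theta)$.
- The *choice nodes* are the max nodes if $\sigma=+$ and the min nodes if $\sigma=-$.
- The leaf children of each choice node are merged into one *block*. Every other leaf is a block by itself. We write $m(g)$ for the largest margin in block $g$.
- A *strategy* is the set of blocks reached in the merged tree by keeping one child at each choice node and all children at each other node.
- A *cut* is the set of blocks reached by keeping all children at each choice node and one child at each other node.

Blocks, strategies and cuts do not depend on $\theta$ or $\mu$.

**Lemma 2.1.** *For every claim:*

*(a) Each strategy meets each cut in exactly one block, and each block lies in some strategy.*

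*(b) A set of blocks that contains no strategy is disjoint from some cut.*

*(c) $\sigma(v_i-\theta)=\max_\Pi\min_{g\in\Pi}m(g)=\min_F\max_{g\in F}m(g)$, where $\Pi$ ranges over strategies and $F$ over cuts.*

*(d) Let $t_g\in(0,\infty]$, $x_g\in[0,\infty)$ and $P=\min_\Pi\sum_{g\in\Pi}t_g$. Some cut $F$ satisfies $\sum_{g\in F}x_g/t_g\le\sum_g x_g/P$.*

## 3 Sub-optimality of previous bounds

Consider $b$ moves, each a min node with $b$ leaves. All leaves of the best move have mean $3/4$. In both examples below, a bound that charges every leaf is $\Omega(b^2L)$, while the optimal cost as $\delta\to0$ is $\Theta(bL)$. The costs we quote follow from Section 7.

**Many refutations.** Let all leaves of the other moves have mean $1/4$. Any one leaf refutes such a move, and the cost is $bL$ up to logarithms. The bounds that charge every leaf are too large by a factor of about $b$.

**Hidden refutations.** Let each other move have one leaf of mean $1/4$ and $b-1$ leaves of mean $3/4$. Now the refuting leaves must be found, and the cost is $bL+b^2$ up to logarithms. At constant $\delta$, the asymptotic expression is too small by a factor of about $b$.

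## 4 Instance-dependent finite-confidence bounds

Let $\mathrm{Aut}$ be the group of automorphisms of the rooted tree that preserve node types. The benchmark and the optimal competitive ratio are

$$
\mathrm{OPT}(\mu)=\inf_{\mathcal A}\frac1{|\mathrm{Aut}|}\sum_{\pi\in\mathrm{Aut}}\mathbb E_{\mathcal A,\pi\mu}[\tau],
\qquad
\rho(\varepsilon)=\inf_{\mathcal A}\ \sup_{\mu:\,\Delta\ge\varepsilon}\frac{\mathbb E_{\mathcal A,\mu}[\tau]}{\mathrm{OPT}(\mu)}.
$$

Both infima range over $\delta$-correct algorithms. At depth one, $\mathrm{OPT}$ is the usual benchmark.

Define the *weight* of a block and the *width* of the tree by

$$
w_g=\min\{1,|g|/L\},\qquad \kappa=\max_{i,\sigma}\ \max_{\text{cuts }F}\ \sum_{g\in F}w_g .
$$

Note that $\kappa L\ge1$. Write $\Lambda(x)=\ln(2n\ln(e/x))$.

**Theorem 4.1.** *For every tree, every $\delta\le1/16$ and every $0<\varepsilon\le1/(8n^2)$,*

$$
c\,(1+\kappa)\ \le\ \rho(\varepsilon)\ \le\ C\,\bigl(1+\kappa\,\Lambda(\varepsilon)^4\bigr)\ln(en).
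$$

*The upper bound holds for all $\varepsilon\in(0,1]$ and is attained by Algorithm 1, which does not know $\varepsilon$.*

The upper bound compares both the algorithm and the benchmark with one explicit quantity. For a block with margins $m_1\ge m_2\ge\cdots$, define its *price*

$$
t_g=\min_{j:\,m_j>0}\Big\{\frac1{m_j^2}+\frac{S_j}{jL}\Big\},
\qquad
S_j=\sum_{k=1}^{|g|}\frac1{\max\{m_j,\,m_j-m_k\}^2},
$$

with $t_g=\infty$ if no margin is positive. In units of $L$ samples, the second term pays for finding one of the $j$ best leaves and the first pays for verifying it.

Let $P_i^\sigma(\theta)$ be the least total price of a strategy for the claim $(i,\sigma,\theta)$. Set

$$
A(\theta)=P_1^+(\theta),\qquad Z(\theta)=\sum_{i\ge2}P_i^-(\theta),\qquad H=\min_{v_2<\theta<v_1}\{A(\theta)+Z(\theta)\}.
$$

## 5 Algorithm and sample complexity upper bounds

The prices are unknown, and estimating all of them may cost too much. The algorithm therefore raises offers on the blocks of a cut until the accepted offers contain a strategy. Testing an offer $u$ on block $g$ costs about $Lw_gu$ samples, which is how the width enters. A bisection locates the threshold $\theta$. Only the final verification is run at confidence $\delta$.

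### 5.1 Algorithm

Phase $s=1,2,\dots$ uses $B=2^s$ and $\lambda=\lambda_s=\lceil C_0\ln(2ns)\rceil$, where $C_0$ is a large universal constant. To *estimate a leaf to radius* $r\le1$ is to average $\lceil2\lambda/r^2\rceil$ fresh samples of it. The estimate is *accurate* if its error is at most $r$.

**Probe$(g,u)$.** For each $p\in\{1,\frac12,\dots,2^{-\lfloor\log_2|g|\rfloor}\}$, run $\lambda$ independent trials of the following form.

1. Keep each leaf of $g$ independently with probability $p$.
2. For $r=1,\frac12,\frac14,\dots$, as long as $r\ge1/(8\sqrt u)$, estimate the margin of each remaining leaf to radius $r$. Return the leaf if its estimate is at least $2r$. Discard it if its estimate is below $-r$.
3. Charge $r^{-2}$ for each estimate. Abandon the trial before its total charge would exceed $4096\,Lw_gu$.

The probe returns the first leaf returned by a trial, if there is one.

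**Cover$(I,\sigma,\theta,a)$.** Here $I$ is a set of moves and $a\in\{0,1\}$. Each block of the claims $(i,\sigma,\theta)$, $i\in I$, starts unmarked with counter $x_g=0$. A move is *settled* when its marked blocks contain a strategy. The call succeeds as soon as at most $a$ moves of $I$ are unsettled. It fails if this has not happened after $B$ steps. One step is as follows.

1. Select $a+1$ unsettled moves and, for each, a cut of unmarked blocks. These exist by Lemma 2.1(b).
2. Add one to the counter of every block in these cuts.
3. For each counter that becomes $1,2,4,8,\dots$, run Probe$(g,x_g)$. If it returns a leaf, mark $g$ and call that leaf its *witness*.

A successful call outputs one marked strategy for each settled move, with its witnesses and counters.

**Algorithm 1.** Run the following in phases $s=1,2,\dots$

1. *Localize.* Let $\xi=\sqrt{n/B}$. If $\xi>1$, set $[\theta_-,\theta_+]=[0,1]$. Otherwise estimate every leaf to radius $\xi$, let $\hat v$ be the resulting second largest move value, and set $[\theta_-,\theta_+]=[\hat v-\xi,\hat v+7\xi]\cap[0,1]$. End the phase if this set is empty.
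2. *Refute all moves but one.* Run Cover$([K],-,\theta_+,1)$ and end the phase if it fails. While $\theta_+-\theta_->B^{-1/2}$, make the same call at the midpoint. Move $\theta_+$ to the midpoint on success and $\theta_-$ on failure. Keep the output of the last successful call.
3. *Support the remaining move.* End the phase if that call left no move unsettled. Otherwise let $i$ be the unsettled move. Run Cover$(\{i\},+,\theta_+,0)$ and end the phase if it fails.
4. *Verify.* For each witness in the two outputs, with counter $x$, draw $\lceil512x(L+\lambda)\rceil$ fresh samples. If each empirical margin is at least $1/(16\sqrt x)$, stop and output $i$.

### 5.2 Sample complexity bound

Call a probe *correct* if any leaf it returns has margin at least $1/(8\sqrt u)$, and it does return a leaf when $t_g\le u$.

**Lemma 5.1.** *Let $\theta\in[0,1]$ and $1\le u\le B$. Probe$(g,u)$ uses $O(\lambda^3Lw_gu)$ samples. It is incorrect with probability at most $2^{-\lambda}+2n^2\lambda(s+4)e^{-\lambda}$.*

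A cut meets every strategy exactly once. So a step of Cover makes one unit of progress on the cheapest strategy of each selected move, although the algorithm does not know that strategy.

**Lemma 5.2.** *Let $\theta\in[0,1]$. A call to Cover uses $O(\lambda^3\kappa LB)$ samples, and the counters it outputs sum to at most $2B$. If all probes are correct, then Cover$([K],-,\theta,1)$ succeeds when $2Z(\theta)<B$, and Cover$(\{1\},+,\theta,0)$ succeeds when $2A(\theta)<B$.*

**Theorem 5.3.** *Algorithm 1 is $\delta$-correct, and on every instance*

$$
\mathbb E[\tau]\le C\,LH\,\bigl(1+\kappa\,\Lambda(\Delta)^4\bigr).
$$

## 6 Sample complexity lower bounds

**Lower bound with $H$.** The next result and Theorem 5.3 give the upper bound of Theorem 4.1.

**Theorem 6.1.** *On every instance, $\mathrm{OPT}(\mu)\ge LH/(160\ln(en))$.*

The usual change of measure credits leaf $\ell$ with information $\mathbb E[N_\ell]m_\ell^2$. This misses the cost of searching, because an algorithm that rarely finds a good leaf can sample it heavily when it does. We use the truncated quantity $\mathbb E\min\{1,N_\ell m_\ell^2/L\}$ instead. Correctness forces a constant amount of it on certain pairs of cuts, and symmetry among siblings makes each unit cost about $Lt_g$ samples.

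**Sketch of the lower bound of Theorem 4.1.** We take a cut of weight $\kappa$ and place about $\kappa L$ of its leaves very close to the decision threshold, at most $L$ in each block. One of them decides the game. An algorithm that does not know which one needs $\Omega(\kappa L/\varepsilon^2)$ samples. The leaves far from the threshold receive distinct means, which are cheap to read and identify every internal node. An algorithm tuned to the instance can therefore go straight to the right block and pay $O(L/\varepsilon^2)$. The full proof is in Appendix C.2.

## 7 Characterizing the value of $\kappa$

For each move and sign, the heaviest cut is found by adding weights at choice nodes and taking maxima at the other nodes. For trees with alternating types this gives the following values.

| Tree | $\kappa$ |
|---|---|
| Any tree of depth at most two | at most $1$ |
| Complete $b$-ary, odd depth $d$ | $b^{(d-1)/2}/L$ |
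| Complete $b$-ary, even depth $d$ | $b^{d/2}/\max\{b,L\}$ |
| Depth three, branching factors $2,\ n/4,\ 2$ | $n/(4L)$ |

The first row and Theorems 5.3 and 6.1 settle the maximin problem.

**Corollary 7.1.** *Suppose each move $i$ is a min node whose children are leaves with means $\mu_{i1}\le\mu_{i2}\le\cdots$. Then $LH$ equals*

$$
\min_{v_2<\theta<v_1}\Bigg\{\sum_k\frac{L+1}{(\mu_{1k}-\theta)^2}+\sum_{i\ge2}\ \min_{j:\,\mu_{ij}<\theta}\Bigg[\frac L{(\theta-\mu_{ij})^2}+\frac1j\sum_k\frac1{(\max\{\theta,\mu_{ik}\}-\mu_{ij})^2}\Bigg]\Bigg\}.
$$

*Both $\mathrm{OPT}(\mu)$ and the expected cost of Algorithm 1 are at most $C\Lambda(\Delta)^4LH$, and $\mathrm{OPT}(\mu)\ge LH/(160\ln(en))$.*

The same arguments show when the asymptotic regime begins. Treat every leaf as its own block. Let $W$ be the largest number of leaves in a cut, and define $c^*$ as $H$ was defined, but with price $m_\ell^{-2}$ for a leaf of positive margin.

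**Proposition 7.2.** *Every $\delta$-correct algorithm has $\mathbb E[\tau]\ge c^*L/40$ on every instance, and $\mathbb E[\tau]\ge c^*W/288$ on some instance with $\Delta=1/(8n^2)$. Algorithm 1, run with single-leaf blocks, has $\mathbb E[\tau]\le Cc^*(L+W\Lambda(\Delta)^4)$.*

Thus $c^*$ is the asymptotic constant up to a universal factor. Up to logarithms, the rate $c^*L$ is achievable on all instances exactly when $\ln(1/\delta)$ exceeds $W$.

## 8 Conclusion

The width $\kappa$ determines how well a single algorithm can compete with the best algorithm for each instance of a game tree. Up to logarithmic factors, instance optimality is achievable at depth two and can fail by a linear factor at depth three.

We have not determined the exact logarithmic factors. Two extensions also remain open. If an approximately best move suffices, several answers are correct and Theorem 6.1 does not apply. If positions can be shared between lines of play, a strategy can meet a cut more than once, and the accounting of Lemma 5.2 fails.

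## A Strategies, cuts and prices

**Proof of Lemma 2.1.** We use induction on the merged tree. All parts are clear for a single block. At a choice node, a strategy is a strategy of one child, a cut is a union of cuts of all children, and the signed value is the maximum over the children. At any other node the roles of strategies and cuts are exchanged, and the signed value is the minimum. This gives (a) and (c).

For (b), at a choice node no child has a strategy inside the set, and we take the union of the children's cuts. At any other node some child has no such strategy, and we take its cut.

For (d), let $X_q$ be the sum of the $x_g$ below child $q$, and let $P_q$ be the least price of a strategy of $q$. At a choice node $P=\min_qP_q$, so $\sum_qX_q/P_q\le\sum_qX_q/P$. At any other node $P=\sum_qP_q$, so some child has $X_q/P_q\le\sum_{q'}X_{q'}/P$. If $P=\infty$, take a child with $P_q=\infty$. ∎

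**Lemma A.1.**

*(a) A change of $\theta$ that raises the margins does not increase $t_g$. One that lowers them by at most $\frac12t_g^{-1/2}$ multiplies $t_g$ by at most $4$.*

*(b) For $\theta\in(v_2,v_1)$, both $(v_1-\theta)^2A(\theta)$ and $(\theta-v_2)^2Z(\theta)$ lie in $[1,2n]$. In particular $2\le H\le16n/\Delta^2$.*

*(c) The minimum defining $H$ is attained, and some $\theta\in(v_2,v_1)$ has $A(\theta)=Z(\theta)$.*

*Proof.* (a) Ranks and differences of margins do not depend on $\theta$. The minimizing rank $j$ has $m_j\ge t_g^{-1/2}$. So each of $m_j$ and $\max\{m_j,m_j-m_k\}$ is nondecreasing in the first case and at worst halved in the second.

(b) If $m(g)>0$, then $m(g)^{-2}\le t_g\le2|g|\,m(g)^{-2}$, where the upper bound uses $j=1$. Apply Lemma 2.1(c).

(c) Each expression in the minimum defining $t_g$, set to $\infty$ when $m_j\le0$, is a continuous function of $\theta$ with values in $(0,\infty]$. Hence $A$ and $Z$ are continuous. By (b), $A$ diverges at $v_1$ while $Z$ stays bounded, and the reverse holds at $v_2$. ∎

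## B Upper bound proofs

An estimate to radius $r$ uses at most $3\lambda/r^2$ samples and is inaccurate with probability at most $2e^{-\lambda}$.

### B.1 Proof of Lemma 5.1

There are $O(\lambda^2)$ trials, and each uses $O(\lambda Lw_gu)$ samples. The probe makes at most $n^2\lambda(s+4)$ estimates. Suppose all of them are accurate. A leaf returned at radius $r$ then has margin at least $r\ge1/(8\sqrt u)$.

Now let $t_g\le u$, with minimizing rank $j$. Then $u^{-1/2}\le m_j\le1$. Also $S_j/j\le Lu$ and $S_j\le|g|u$, so $S_j/j\le Lw_gu$. Put $h_k=\max\{m_j,m_j-m_k\}^{-2}$.

Consider the trials with $p=2^{-\lfloor\log_2j\rfloor}\in[1/j,2/j)$. Call such a trial *lucky* if it keeps a leaf of rank at most $j$ and its kept leaves satisfy $134\sum_kh_k\le4096Lw_gu$. The first condition fails with probability at most $1/e$. The second fails with probability at most $268/4096$, by Markov's inequality. These probabilities sum to less than $1/2$, so a lucky trial exists with probability at least $1-2^{-\lambda}$.

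Run a lucky trial without its cap. A leaf of rank at most $j$ is never discarded, and it passes the return test once $r\le m_j/3$. The first such radius exceeds $m_j/6\ge1/(8\sqrt u)$. So the trial returns a leaf and uses only radii above $m_j/6$.

A leaf with $m_k<0$ is discarded at the latest at the first radius below $|m_k|/2$, and that radius is at least $|m_k|/4$. Every radius used on leaf $k$ is therefore at least

$$
\max\{m_j/6,\,-m_k/4\}\ \ge\ \tfrac1{10}\max\{m_j,\,m_j-m_k\}.
$$

The total charge of leaf $k$ is thus at most $\frac43\cdot100\,h_k\le134h_k$. Hence the cap is never exceeded. ∎

### B.2 Proof of Lemma 5.2

The probes of block $g$ use geometrically increasing values of $u$, so together they cost $O(\lambda^3Lw_gx_g)$. Each step increases $\sum_gw_gx_g$ by at most $2\kappa$. This gives the sample bound.

By Lemma 2.1(a), every strategy $\Pi$ of move $i$ satisfies

$$
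\sum_{g\in\Pi}x_g=\text{the number of steps that selected }i. \tag{1}
$$

A step selects at most two moves, so the output counters sum to at most $2B$.

Suppose all probes are correct. Margins are at most $1$, so $t_g\ge1$. A block is marked by the time its counter reaches the least power of two that is at least $t_g$, and the counter then stops. Thus $x_g\le2t_g$. Applying (1) to a cheapest strategy shows that move $i$ is selected at most $2P_i^\sigma(\theta)$ times.

Every step of Cover$([K],-,\theta,1)$ selects some move $i\ge2$, so this call makes at most $2Z(\theta)$ steps. Likewise Cover$(\{1\},+,\theta,0)$ makes at most $2A(\theta)$ steps. A call that makes fewer than $B$ steps has succeeded. ∎

### B.3 Proof of Theorem 5.3

*Correctness.* Suppose phase $s$ reaches Step 4 with a wrong move. By Lemma 2.1(c), some witness has margin at most $0$. It passes its check with probability at most $e^{-L-\lambda_s}$. For $C_0\ge2$ these probabilities sum over $s$ to at most $\delta$.

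*Cost of a phase.* Step 1 uses at most $3\lambda B$ samples. The initial interval has length at most $8\sqrt{n/B}$, so there are $O(\ln(en))=O(\lambda)$ calls to Cover. Step 4 uses $O(B(L+\lambda))$ samples by Lemma 5.2. Since $\kappa L\ge1$, phase $s$ always uses

$$
O\bigl(2^sL(1+\kappa\lambda_s^4)\bigr) \tag{2}
$$

samples.

*Success of a phase.* Let $B\ge16H$. A phase makes $O(n(s+1)\ln(en))$ probes, each with fresh randomness. For $C_0$ large enough, Lemma 5.1 shows that with probability at least $15/16$ all probes are correct and all estimates in Step 1 are accurate. Assume this event.

Let $\theta^*$ attain $H$, and put $\theta_0=\min\{\theta^*,v_2+6\xi\}$. By Lemma A.1,

$$
A(\theta_0)\le H\le B/16,\qquad Z(\theta_0)\le\max\{H,\,2n/(6\xi)^2\}\le B/16.
$$

The second largest move value is $1$-Lipschitz in the sup norm. Hence $\theta_0$ lies in the initial interval.

For every $\theta\ge\theta_0$ we have $Z(\theta)\le B/16$, so a call in Step 2 at such a $\theta$ succeeds. Thus the first call succeeds, and $\theta_-\le\theta_0$ holds throughout. At the end, $\theta_+\le\theta_0+B^{-1/2}$.

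Each block of a cheapest strategy for $(1,+,\theta_0)$ has $t_g^{-1/2}\ge4B^{-1/2}$. Lemma A.1(a) then gives $A(\theta_+)\le B/4$. In particular $v_1>\theta_+$. Witnesses have positive margins, so move $1$ was not settled in the last successful call of Step 2. Hence $i=1$, and Step 3 succeeds by Lemma 5.2.

Each witness has margin at least $1/(8\sqrt x)$. Step 4 therefore fails with probability at most $ne^{-L-\lambda}\le1/16$. Altogether the phase stops with probability at least $7/8$, whatever happened earlier.

*Summation.* Let $s_0=\lceil\log_2(16H)\rceil$. By Lemma A.1(b), $\lambda_{s_0+j}=O((1+j)\Lambda(\Delta))$. Phase $s_0+j$ is reached with probability at most $8^{-j}$. Summing (2) over $s\le s_0$, and over later phases with these probabilities, proves the bound and almost sure termination. ∎

## C Lower bound proofs

We use the standard divergence decomposition (Kaufmann, Cappé and Garivier, 2016). Up to an almost surely finite stopping time, the Kullback–Leibler divergence between the histories under $\mu$ and $\nu$ is $\frac12\sum_\ell(\mu_\ell-\nu_\ell)^2\,\mathbb E_\mu[\text{number of observed samples of }\ell]$.

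### C.1 Proof of Theorem 6.1

Precede a given $\delta$-correct algorithm by a uniformly random automorphism. The resulting algorithm is $\delta$-correct, and its cost on $\mu$ is the average in the definition of $\mathrm{OPT}$. It is also *symmetric*: relabeling the instance by an automorphism relabels the law of its history. It suffices to bound the cost of such an algorithm, which we may assume finite.

**Lemma C.1.** *Let $j,k$ be sibling leaves, and let $h>0$ satisfy $h(\mu_j-\mu_k)^2\le1$. A symmetric algorithm has $\mathbb E\min\{N_j,h\}\le6\,\mathbb E\min\{N_k,h\}$.*

*Proof.* Stop the history when the algorithm halts, or when it requests a sample that brings the count of $j$ or $k$ to at least $h$. Include this request but not its outcome. Let $hX$ and $hY$ be the numbers of requests for $j$ and $k$ at that moment, each truncated at $h$. At most $h(X+Y)$ samples of the two leaves have been observed.

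Let $\mathbb P'$ be the law when $\mu_j$ and $\mu_k$ are exchanged. On the stopped history, $\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac12\mathbb E[X+Y]$. By symmetry, $\mathbb E'X=\mathbb EY$. The Donsker–Varadhan inequality and $X\in[0,1]$ give

$$
\mathbb EX\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln\mathbb E'e^X\le\tfrac12\mathbb E[X+Y]+(e-1)\mathbb EY.
$$

So $\mathbb E[X+Y]\le2e\,\mathbb EY$. Finally, $\min\{N_j,h\}\le h(X+Y)$ and $hY\le\min\{N_k,h\}$. ∎

For a block $g$ of a claim, put $N_g=\sum_{\ell\in g}N_\ell$ and

$$
J_g=\sum_{\ell\in g:\,m_\ell>0}\mathbb E\min\{1,\,N_\ell m_\ell^2/L\}.
$$

**Lemma C.2.** *A symmetric algorithm has $J_g\le16\ln(en)\,\mathbb E[N_g]/(Lt_g)$.*

*Proof.* If $t_g=\infty$, both sides vanish. Otherwise let $y_j$ be the term of $J_g$ for the leaf of rank $j$.

If $m_j^{-2}\ge t_g/4$, then $y_j\le4\,\mathbb E[N_j]/(Lt_g)$. These ranks contribute at most $4\,\mathbb E[N_g]/(Lt_g)$ in total.

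If $m_j^{-2}<t_g/4$, the definition of $t_g$ gives $S_j\ge\frac34jLt_g$. Put $h_k=\max\{m_j,m_j-m_k\}^{-2}$. The ranks $k<j$ contribute at most $jm_j^{-2}\le\frac14jLt_g$ to $S_j$. Hence $\sum_{k\ge j}h_k\ge\frac12jLt_g$.

For $k\ge j$ we have $h_k(m_j-m_k)^2\le1$ and $h_k\le L/m_j^2$. Lemma C.1, which is trivial when $k=j$, gives

$$
h_ky_j\le\mathbb E\min\{N_j,h_k\}\le6\,\mathbb E[N_k].
$$

Summing over $k\ge j$ yields $y_j\le12\,\mathbb E[N_g]/(jLt_g)$. The claim follows from $\sum_{j\le n}1/j\le\ln(en)$. ∎

**Lemma C.3.** *Let $\theta\in(v_2,v_1)$ and $i\ge2$. Let $F$ and $F'$ be cuts for $(1,+,\theta)$ and $(i,-,\theta)$. Every $\delta$-correct algorithm has $\sum_{g\in F\cup F'}J_g\ge1/5$.*

*Proof.* For small $\eta>0$, form an instance $\nu$ by replacing each margin $m_\ell$ in the two cuts by $\min\{m_\ell,-\eta\}$. By Lemma 2.1(c), move $i$ is the unique best move of $\nu$. Let $d_\ell=|\mu_\ell-\nu_\ell|$ and $V=\sum_\ell N_\ell d_\ell^2$.

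Let $R$ be the likelihood ratio of $\mu$ to $\nu$. A single sample of $\ell$ has a likelihood ratio with second moment $e^{d_\ell^2}$ under $\nu$. So the running value of $R^2e^{-V}$ is a nonnegative martingale of mean one under $\nu$.

Let $E$ be the event that the output is $1$ and $V\le L/2$. Cauchy–Schwarz and optional stopping give

$$
\mathbb P_\mu(E)^2\le\mathbb P_\nu(E)\,\mathbb E_\nu[R^2\mathbf 1_E]\le\delta e^{L/2}=\sqrt\delta\le\tfrac14 .
$$

Therefore $\mathbb P_\mu(V>L/2)\ge1-\frac12-\delta\ge\frac7{16}$, and

$$
\sum_\ell\mathbb E\min\{1,N_\ell d_\ell^2/L\}\ge\mathbb E\min\{1,V/L\}\ge\tfrac7{32}\ge\tfrac15 .
$$

Let $\eta\to0$ and use bounded convergence. ∎

To prove the theorem, choose $\theta$ with $A(\theta)=Z(\theta)$, using Lemma A.1(c). This common value is at least $H/2$. Let $T_i$ be the expected number of samples below move $i$. Some $i\ge2$ has $T_i/P_i^-(\theta)\le\sum_{i'\ge2}T_{i'}/Z(\theta)$. Apply Lemma 2.1(d), with $x_g=\mathbb E[N_g]$, to obtain cuts for moves $1$ and $i$. Lemmas C.2 and C.3 give

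$$
\frac15\le\frac{16\ln(en)}L\left(\frac{T_1}{A(\theta)}+\frac{\sum_{i'\ge2}T_{i'}}{Z(\theta)}\right)\le\frac{32\ln(en)\,\mathbb E[\tau]}{LH}.\qquad∎
$$

### C.2 Proof of the lower bound of Theorem 4.1

The maximum cost over an orbit is at least the average cost, so $\rho(\varepsilon)\ge1$. We may thus assume $\kappa>1$. Let a move $i$, a sign $\sigma$ and a cut $F$ attain $\kappa$. Then $i$ is an internal node. Margins below refer to the claim $(i,\sigma,\frac12)$.

**The instances.** In each block $g\in F$, call some leaves *critical*: the only leaf if $|g|=1$, and any $\min\{|g|-1,\lfloor L\rfloor\}$ leaves otherwise. The number of critical leaves is $M\ge\kappa L/2$.

Choose another move $i'$ and a leaf $z$ of its subtree, and give $z$ mean $1/2$. All leaves other than $z$ and the critical ones are *tags*. Tags receive distinct multiples of $1/(4n)$ as means. Each is *low*, in $[0,\frac14]$, or *high*, in $[\frac34,1]$, according to these rules.

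- Below $i$, tags outside $F$ have positive margin and tags inside $F$ have negative margin.
- Below $i'$, a subtree branching off the path to $z$ is low if it branches at a max node and high if it branches at a min node.
- All leaves of the remaining moves are low.

In the instance $\nu$, every critical leaf has margin $-\varepsilon$. The instance $\mu^a$ differs from $\nu$ only in that the critical leaf $a$ has margin $+\varepsilon$.

We have $v_{i'}=1/2$, and the remaining moves have value at most $1/4$. By Lemma 2.1(a), each block of $F$ lies in a strategy whose other blocks are outside $F$. By Lemma 2.1(c), $\sigma(v_i-\frac12)$ is therefore the largest critical margin. So all these instances have gap $\varepsilon$, and the best move of each $\mu^a$ differs from that of $\nu$.

**Every algorithm is slow on some $\mu^a$.** Truncate a $\delta$-correct algorithm after $T=\lfloor M/(16\varepsilon^2)\rfloor$ samples. Under $\nu$, some critical leaf $a$ receives at most $T/M$ samples in expectation. The divergence between the truncated histories under $\nu$ and $\mu^a$ is at most $2\varepsilon^2T/M\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

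Under $\nu$, the algorithm outputs the best move of $\mu^a$ with probability at most $\delta$. Hence $\mathbb P_{\mu^a}(\tau\le T)\le2\delta+\frac14\le\frac38$, and

$$
\mathbb E_{\mu^a}[\tau]\ge M/(32\varepsilon^2). \tag{3}
$$

**A fast algorithm for the orbit of $\mu^a$.** First we show that every internal node has a tag below it. It suffices to check nodes below the root whose children are all leaves. Outside move $i$, only $z$ is not a tag. Inside move $i$, the children of such a choice node form a block of size at least two, which contains a tag. Any other such node has at most one child in $F$.

Thus the positions of the tags in $\pi\mu^a$ determine the image under $\pi$ of every internal node. They also determine $\pi(z)$, because every leaf sibling of $z$ is a tag. They confine $\pi(a)$ to the at most $L$ leaf children of its parent that are not tags.

The algorithm works in rounds $k=1,2,\dots$, with fresh samples in each.

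1. Estimate all means to within $1/(16n)$, with probability at least $7/8$, and read off the tags. This takes $O(n^3\ln(en))=O(\varepsilon^{-2})$ samples.
2. Run median elimination on the margins of the candidates for $\pi(a)$. On $q$ arms with sub-Gaussian noise, it returns an $\varepsilon$-best arm with probability at least $7/8$ using $O(q/\varepsilon^2)$ samples (Even-Dar, Mannor and Mansour, 2006). Let $\hat\mu=\hat\pi\mu^a$ be a member of the orbit consistent with both steps. If the data fit none at either step, choose any member.
3. Estimate the leaves $\hat\pi(a)$ and $\hat\pi(z)$ with error below $\varepsilon/4$, and the tags of $\hat\mu$ with error below $1/16$, with total failure probability at most $\delta2^{-k-1}$. This takes $O((L+k)/\varepsilon^2)$ samples. If all estimates agree with $\hat\mu$ within these same tolerances, output the best move of $\hat\mu$.

Suppose that, on an arbitrary instance, Step 3 accepts and its estimates meet their tolerances. Then the two special leaves are within less than $\varepsilon/2$ of their means in $\hat\mu$, and the tags are within $1/8$. Undo the relabeling $\hat\pi$. A strategy through $a$ gives $\sigma(v_i-\frac12)>\varepsilon/2$. Also $|v_{i'}-\frac12|<\varepsilon/2$, and the remaining moves have value at most $3/8$. So the output is correct, and the total error probability is at most $\delta/2$.

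On the orbit of $\mu^a$, each round stops with probability at least $1/2$. The expected cost there is $O(L/\varepsilon^2)$. To ensure termination on all instances, alternate samples with Algorithm 1 run at confidence $\delta/2$, and take the first answer. The combined algorithm is $\delta$-correct, so $\mathrm{OPT}(\mu^a)=O(L/\varepsilon^2)$. With (3), this gives $\rho(\varepsilon)=\Omega(M/L)=\Omega(\kappa)$. ∎

## D Proof of Proposition 7.2

Lemma 2.1, Lemma A.1, Appendix B and Lemma C.3 remain valid when every leaf is its own block. In that case $H=(1+1/L)c^*$ and $\kappa=W/L$. Theorem 5.3 gives the upper bound.

For a single leaf of positive margin, $t_g\le2m_\ell^{-2}$. So only the first case in the proof of Lemma C.2 occurs. That case does not use symmetry, and it gives the constant $4$ in place of $16\ln(en)$. The end of Appendix C.1 then yields $\mathbb E[\tau]\ge LH/40\ge c^*L/40$ for every $\delta$-correct algorithm.

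For the remaining bound, use the instances of Appendix C.2 with $\varepsilon=1/(8n^2)$, making all $W$ leaves of a largest cut critical. The proof of (3) is unchanged and gives an instance $\mu^a$ with $\mathbb E[\tau]\ge W/(32\varepsilon^2)$.

At $\theta=\frac12+\sigma\varepsilon/2$, take a strategy through $a$ for $(i,\sigma,\theta)$, a strategy through $z$ for $(i',-\sigma,\theta)$, and any strategy refuting each remaining move. The leaves $a$ and $z$ have margin $\varepsilon/2$. All other leaves used have margin at least $1/8$. Hence $c^*\le8/\varepsilon^2+64n\le9/\varepsilon^2$, and $\mathbb E[\tau]\ge c^*W/288$. ∎
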